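# Penalty Logic and the Limits of Equilibrium Annealing in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric network reasons in penalty logic by clamping the evidence and annealing toward a preferred model. We determine the finite fragments of the logic for which this can be done in polynomial time while the network stays close to thermal equilibrium. Each atom is held by one binary unit, and penalties are written in binary. The designer may use any number of hidden units, energies of any order, and any path of energy functions that does not depend on the evidence.

In this setting we prove, without complexity assumptions, that a weighted vote among $n$ witnesses with $O(n)$-bit penalties can require time $2^{\Omega(n)}$. So can a system of parity constraints on $n$ atoms. In contrast, least models of Horn theories are found in polynomial time by quadratic networks whose terms are switched on one after another. A dichotomy follows: either finding preferred models in a fragment reduces to forward chaining, or some of its knowledge bases of size polynomial in $n$ require time $2^{\Omega(n)}$.

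## 1. Introduction

Penalty logic [Pinkas 91] puts a price on violating each assumption and prefers the worlds that pay least. Its sentences can be translated into symmetric networks, which suggests a way to reason: wire the knowledge into a network, clamp the evidence, and anneal. The guarantee behind this proposal is thermodynamic. A network that is cooled slowly enough follows its equilibrium distribution, and that distribution ends on the preferred models.

Pinkas noted that this may take exponential time, and pointed to NP-hardness. But NP-hardness says nothing about easy knowledge bases. Nor does the slowness of one network rule out another, since hidden units may remove a barrier and a different schedule may go around it.

We ask what the best network can do under the best schedule, as long as it stays near equilibrium and holds each atom in one binary unit. The answer has three parts.

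1. **Adding up penalties can take exponential time** (Theorem 1). The example is a weighted vote, whose usual network is a star. The time needed is at least the numerical size of the penalties divided by $O(n^2)$.
2. **Parity constraints can take exponential time** (Theorem 2). This uses no penalties, and holds even if a large departure from equilibrium is allowed.
3. **Forward chaining takes polynomial time** (Theorem 3), if the schedule may vary individual weights.

Theorem 4 shows that these three facts decide every finite fragment of penalty logic with binary-coded penalties. The hard side includes fragments that ordinary algorithms solve by minimum cuts or by Gaussian elimination.

## 2. Preferred models and fragments

DEFINITION **2.1** A *penalty logic formula* (PLOFF) $\psi$ is a finite list of pairs $\langle\rho,\varphi\rangle$. The assumption $\varphi$ is a propositional formula, and its penalty $\rho$ is a positive integer or $\infty$. An assumption of infinite penalty is *strict*. The rank $Vrank_\psi(x)$ of a truth assignment $x$ is the total penalty of the assumptions it violates.

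DEFINITION **2.2** *Evidence* is a partial truth assignment $e$, which we identify with the set of assignments extending it. It is *admissible* if it contains an assignment of finite rank. The *preferred models* under $e$ are the assignments of least rank in $e$.

DEFINITION **2.3** A *fragment* is a pair $(S,D)$ of finite sets of non-constant Boolean relations, with $D\subseteq S$. A PLOFF belongs to the fragment if every assumption is a relation of $S$ applied to atoms (possibly repeated), and every assumption of finite penalty uses a relation of $D$.

## 3. Annealing in symmetric networks

### 3.1. Networks and schedules

DEFINITION **3.1** An *annealer* has one binary unit for each atom, finitely many hidden binary units, and a running time $T\ge1$. For each $s\in[0,T]$ it has a real energy function $E_s$ on the states of these units. The energy is piecewise continuous in $s$, and $E_0=0$.

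To run the annealer on evidence $e$, clamp the units mentioned in $e$ and start the others uniformly at random. The equilibrium distribution at time $s$ is
$$\pi_s^e(z)\propto \exp(-E_s(z))$$
on the states $z$ that agree with $e$. Each unclamped unit has an independent Poisson clock of rate one. When its clock rings, the unit is resampled from $\pi_s^e$ given all the other units. We write $Z_s$ for the state at time $s$.

This is the Boltzmann machine update [Hinton, Sejnowski 86], with the temperature absorbed into the energy. Ordinary cooling is the case $E_s=\beta(s)E$. Time is parallel time, so hidden units cost nothing.

### 3.2. Staying near equilibrium

DEFINITION **3.2** The run on $e$ has *lag* at most $\Delta$ if there is an event $G$ of probability at least $0.99$ such that $\nu_s(z)=\Pr(G\text{ and }Z_s=z)$ satisfies
$$\sum_z\frac{(\nu_s(z)-\pi_s^e(z))^2}{\pi_s^e(z)}\le\Delta^2\qquad\text{for all }s\in[0,T].$$

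The annealer *solves $\psi$ with lag $\Delta$* if, for every admissible $e$, the run has lag at most $\Delta$ and ends in a preferred model with probability at least $0.9$.

The sum is the $\chi^2$ distance used in the analysis of annealing [Holley, Stroock 88]. The event $G$ may depend on $e$ and on the whole trajectory; it lets one run in a hundred go arbitrarily wrong. By the Cauchy–Schwarz inequality, every set $A$ of states satisfies
$$|\nu_s(A)-\pi_s^e(A)|\le\Delta\sqrt{\pi_s^e(A)}.\tag{1}$$

In the lower bounds we watch $n$ of the atoms and use evidence only about them. Let $X_s$ be their values at time $s$. Let $p_s$ be their equilibrium marginal when nothing is clamped.

OBSERVATION **3.1** *The equilibrium marginal of the watched atoms under $e$ is $p_s(\cdot\mid e)$. The positive distribution $p_s$ does not depend on $e$.*

A set that has little equilibrium weight at all times is unlikely to be visited.

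**Lemma 1** *Let $\delta=1/(100n)$ and $0\le s_0\le T-\delta$. If the run on $e$ has lag at most $\Delta$, then for every set $B$ of assignments,*
$$\Pr(X_s\in B\text{ for some }s\in[s_0,T])\le0.03+100n(1+\Delta)\int_{s_0}^T\sqrt{p_s(B\mid e)}\,ds .$$

*Proof.* Let $\sigma$ be the first time in $[s_0,T]$ at which $X$ is in $B$. Each of the following events has probability at most $0.01$:

- $G$ fails;
- a watched clock rings in $(T-\delta,T]$;
- $\sigma$ exists and a watched clock rings in $(\sigma,\sigma+\delta]$.

For the last event we use that $\sigma$ is a stopping time. If $B$ is visited and none of the three occurs, then $\sigma\le T-\delta$, and $X$ spends time at least $\delta$ in $B$. By Markov's inequality, this happens together with $G$ with probability at most $\delta^{-1}\int_{s_0}^T\nu_s(B)\,ds$. Finally, (1) gives $\nu_s(B)\le(1+\Delta)\sqrt{p_s(B\mid e)}$. ∎

## 4. Weighing evidence

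Penalty logic lets arguments accumulate, so that several of them together can defeat a stronger one. The simplest knowledge base with this behavior is a vote.

EXAMPLE **4.1** There are witnesses $x_1,\dots,x_n$ and a verdict $q$. Witness $i$ tends to agree with the verdict, with reliability $w_i$:
$$\{\langle w_i,\ x_i\leftrightarrow q\rangle: i=1,\dots,n\}.$$
Evidence clamps some witnesses to true and others to false. If the two sides have different total weights, the preferred model is unique: the verdict and all unclamped witnesses follow the heavier side.

We choose the weights as follows. Let $H=2^{b+1}$. For each position $j\in\{0,\dots,b-1\}$ and each digit $d\in\{0,1\}$, take three witnesses of weight $H+d2^j$. Call the resulting PLOFF $V_b$. It has $n=6b$ witnesses, and its penalties lie between $H$ and $5H/4$.

**Theorem 1** *For all sufficiently large $b$, every annealer that solves $V_b$ with lag $1/20$ has*
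$$T\ \ge\ \frac{2^{b}}{200\,n^2}=\frac{2^{n/6}}{200\,n^2}.$$

The proof runs backward in time. An equilibrium that decides many close votes correctly must surround most of their answers with steep walls. The network cannot cross these walls, so it must have held those answers a moment earlier. The earlier equilibrium was therefore correct for almost as many votes, and the argument repeats.

### 4.1. Correct equilibria are steep

We watch the witnesses.

DEFINITION **4.1** A *numeral* is a set $Q$ containing one witness from each position. Its weight is $bH+\operatorname{val}(Q)$, where $\operatorname{val}(Q)\in\{0,\dots,2^b-1\}$ is the number spelled by its digits.

A *test* is evidence that clamps a numeral $Q$, with $\operatorname{val}(Q)\le2^b-2$, to one truth value, and clamps a disjoint set to the other. That set must be either a numeral of greater value, or a numeral together with one more witness. In both cases $Q$ is the lighter side.

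The *level* of the test $e$ is $\operatorname{val}(Q)$. Its *answer* $u(e)$ is its preferred assignment, in which every witness outside $Q$ takes the value opposite to that of $Q$.

**Lemma 2** *Let $M\ge3$ be odd and let $\theta\le2^b-2$. Suppose a positive distribution $p$ satisfies $p(u(e)\mid e)\ge2/3$ for all tests $e$ of level at most $\theta$. Let $e$ be a test of level at most $\theta-M$, and obtain $y$ from $u(e)$ by flipping one unclamped witness. Then*
$$p(y)\le2^{-M-1}p(u(e)).$$

*Proof.* By symmetry, assume that the lighter side $Q$ is clamped to true. The true witnesses of $y$ are then $Q\cup\{i\}$ for some $i\notin Q$.

Choose numerals $Q_0=Q,Q_1,\dots,Q_M$ with $\operatorname{val}(Q_t)=\operatorname{val}(Q)+t$, such that consecutive ones are disjoint and $Q_M$ is disjoint from $Q\cup\{i\}$. To do so, choose $Q_M$ first and then $Q_1,\dots,Q_{M-1}$ in order. Each choice must avoid at most two of the three witnesses with a given position and digit.

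For even $t$, let $u_t$ be true exactly on $Q_t$. For odd $t$, let $u_t$ be false exactly on $Q_t$. Thus $u_0=u(e)$.

For $t<M$, clamp $Q_t$ and $Q_{t+1}$, the one of even index to true and the other to false. This is a test of level at most $\theta$. Its answer is $u_t$, and it also contains $u_{t+1}$. Hence $p(u_{t+1})\le p(u_t)/2$.

Finally, clamp $Q_M$ to false and $Q\cup\{i\}$ to true. This test has level $\operatorname{val}(Q)+M\le\theta$. Its answer is $u_M$, and it contains $y$. Hence $p(y)\le p(u_M)/2$. Multiplying the $M+1$ inequalities proves the lemma. ∎

### 4.2. Going back in time

*Proof of Theorem 1.* We may assume $T\le2^b$. Put
$$M=n+1,\qquad\delta=\frac1{100n},\qquad\theta_k=2^b-2-(k-1)M .$$
We prove the following statement for $k=1,\dots,\lceil T/\delta\rceil$.

> $C_k$: for every $s\in[0,T]$ with $s\ge T-k\delta$, every test $e$ of level at most $\theta_k$ has $p_s(u(e)\mid e)\ge2/3$.

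It is enough to show $\Pr(X_s=u(e))\ge0.85$ for these $s$ and $e$. Indeed, (1) then gives
$$p_s(u(e)\mid e)\ge0.85-0.01-0.05>2/3.$$

We have $X_T=u(e)$ with probability at least $0.9$. A watched clock rings in the last $\delta$ units of time with probability at most $0.01$. This proves $C_1$.

Assume $C_k$, where $k\delta<T$, and put $s_0=T-k\delta$. Let $e$ be a test of level at most $\theta_{k+1}=\theta_k-M$. Let $B$ be the set of assignments in $e$ at Hamming distance one from $u(e)$. By Lemma 2,
$$p_s(B\mid e)\le n2^{-n-2}\qquad\text{for all }s\in[s_0,T].$$
By Lemma 1, the probability of visiting $B$ during $[s_0,T]$ is at most
$$0.03+200n\cdot2^b\cdot\sqrt n\,2^{-3b-1},$$
which is at most $0.04$ for large $b$, uniformly in $k$.

Units flip one at a time. So if $X_T=u(e)$ and $B$ is not visited, then $X_s=u(e)$ throughout $[s_0,T]$. If also no watched clock rings in the $\delta$ units of time before $s_0$, the same holds on that earlier interval. The total probability of failure is at most $0.1+0.04+0.01=0.15$. This proves $C_{k+1}$.

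For $k=\lceil T/\delta\rceil$, the statement $C_k$ covers time $0$. But $p_0$ is uniform, so no test has $p_0(u(e)\mid e)\ge2/3$. Tests of level $0$ exist, and therefore $\theta_k<0$. It follows that
$$T\ge(k-1)\delta\ge\frac{2^b-1}{100n(n+1)}\ge\frac{2^b}{200n^2}.\qquad∎$$

### 4.3. Asking only for the verdict

One might try to escape the bound by asking for the verdict alone, and leaving the unclamped witnesses free to do anything. This does not help if the final equilibrium is reliable.

COROLLARY **4.1** *Suppose an annealer has lag at most $1/20$ on all evidence about the witnesses of $V_b$. Suppose also that, whenever the vote in $e$ is not tied, a fixed function of the state equals the verdict with probability at least $1-n^{-3}$ under $\pi_T^e$. Then the bound of Theorem 1 holds for all sufficiently large $b$.*

The second condition holds at a low enough final temperature whenever all global minima, under each such $e$, give the right verdict.

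*Proof.* Put $\varepsilon=n^{-3}$ and $p=p_T$. If $e'$ extends $e$ and has the opposite verdict, then $(1-\varepsilon)p(e'\mid e)\le\varepsilon$. Thus $p(e'\mid e)\le2\varepsilon$.

Let $e$ be a test with answer $u$, and assume by symmetry that its lighter side $Q$ is true. Its heavier side weighs less than $(b+2)H$, so any two further true witnesses reverse the verdict. The assignments with at least two true witnesses outside $Q$ therefore have conditional probability at most $n^2\varepsilon$.

Now let $y\in e$ be true exactly on $Q\cup\{i\}$. Form a test $e_1$ by clamping $Q$ to true and, to false, a numeral of value $\operatorname{val}(Q)+1$ disjoint from $Q\cup\{i\}$. In $e_1$, any one further true witness reverses the verdict. Hence $p(y)\le2\varepsilon p(e_1)$ and $p(u)\ge(1-2n\varepsilon)p(e_1)$, so $p(y)\le4\varepsilon p(u)$.

Altogether $p(u\mid e)\ge1-(n^2+4n)\varepsilon$. For large $b$, (1) gives $\Pr(X_T=u)\ge0.9$. This is the only correctness property used in the proof of Theorem 1. ∎

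## 5. Parity constraints

The second obstruction needs no penalties. To reach an isolated model, the network must cross a sphere around it. We show that no distribution puts much conditional weight on these spheres for typical evidence.

**Lemma 3** *Let $\mathcal C\subseteq\{0,1\}^n$ have minimum distance greater than $2r$. For evidence $e$, let $B_e$ be the set of $y\in e$ at distance exactly $r$ from some member of $\mathcal C\cap e$. Let $k\ge1$, $1\le m\le r$ and $k+m\le n$. Then for every positive distribution $p$,*
$$\operatorname{avg}_e\ p(B_e\mid e)\le\left(\frac{2nm}{kr}\right)^m,$$
*where the average is over all evidence clamping exactly $k$ atoms.*

*Proof.* Consider triples $(e,y,J)$ with $y\in B_e$, where $J$ consists of $m$ of the $r$ coordinates at which $y$ differs from its nearest member $c$ of $\mathcal C$. Both $y$ and $c$ lie in $e$, so $e$ clamps no coordinate of $J$. Let $e^+$ extend $e$ by clamping $J$ to the values of $y$. Since $y\in e^+\subseteq e$,
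$$p(y\mid e)\le p(y\mid e^+).\tag{2}$$

The pair $(e^+,y)$ determines the triple. Indeed, $y$ determines $c$, and $J$ is the set of coordinates clamped in $e^+$ at which $y$ and $c$ differ. Summing (2) over all triples therefore gives
$$\binom rm\sum_e p(B_e\mid e)\le\sum_{e^+}\sum_y p(y\mid e^+)=2^{k+m}\binom n{k+m},$$
where $e^+$ ranges over all evidence on $k+m$ atoms. Divide by $2^k\binom nk\binom rm$, and use $\binom n{k+m}\le(n/k)^m\binom nk$ and $\binom rm\ge(r/m)^m$. ∎

**Theorem 2** *For every sufficiently large $n$ divisible by $800$, there is a system of $n/2$ strict parity constraints on $n$ atoms such that, for every $\Delta$, any annealer solving it with lag $\Delta$ has*
$$(1+\Delta)\,T\ \ge\ \frac{2^{n/1600}}{200\,n}.$$

*Proof.* At most $2^{0.47n}$ binary vectors have weight at most $n/10$. A fixed nonzero vector lies in a random subspace of dimension $n/2$ with probability at most $2^{-n/2}$. So some such subspace $\mathcal C$ and its dual both have minimum distance greater than $n/10$. Take the equations that define $\mathcal C$, and put
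$$k=n/10,\qquad r=n/20,\qquad m=n/800.$$
By the bound on the dual distance, all evidence on $k$ atoms is admissible.

Fix such evidence $e$. A ball of radius $r$ has at most $2^{0.29n}$ points. Hence $X_0$ is within distance $r$ of $\mathcal C$ with probability at most $2^{0.5n+0.29n-0.9n}\le0.01$. With probability at least $0.9$ we have $X_T\in\mathcal C\cap e$. The distance to $\mathcal C\cap e$ changes by at most one at each flip, so $B_e$ is visited with probability at least $0.89$. Lemma 1 gives
$$0.86\le100n(1+\Delta)\int_0^T\sqrt{p_s(B_e\mid e)}\,ds .$$

Now average over $e$. We have $2nm/(kr)=1/2$. By Lemma 3 and the concavity of the square root, the average of the integrand is at most $2^{-m/2}$ at every time. The bound follows. ∎

## 6. An annealing engine for Horn theories

Under admissible evidence, a Horn theory has a least model. It is obtained by forward chaining from the atoms clamped to true.

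**Theorem 3** *Fix $\Delta>0$. From any set of Horn clauses one can construct, in polynomial time, an annealer with quadratic energies whose size, weights and running time are polynomial. On every admissible evidence it has lag at most $\Delta$, and it ends in the least model with probability at least $0.99$.*

We switch on the terms of the energy one at a time, in an order that moves the global minimum by at most one flip per term. The same order works for all evidence.

### 6.1. The network

Discard the clauses with no positive literal; under admissible evidence the result of forward chaining satisfies them anyway. Using auxiliary atoms, put the other clauses in the forms $c$, $\ a\to c$ and $a\wedge b\to c$ with $a\ne b$. Number all the atoms $1,\dots,v$.

Take units $x_a^\ell$ for $0\le\ell\le v$. Take also units $g_{ab}^\ell=g_{ba}^\ell$ for $a\ne b$ and $0\le\ell<v$. An original atom $a$ is held by $x_a^0$, and all other units are hidden.

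We use three kinds of *terms*. Each has a head $h$ and zero, one or two inputs:
$$\mathrm{fact}(h)=1-h,\qquad \mathrm{imp}(y;h)=y(1-h),\qquad \mathrm{and}(y,y';h)=(h-y)(h-y').$$
Each takes values in $\{0,1\}$, and equals $1$ when all its inputs are on and its head is off. The third vanishes exactly when its head equals one of its inputs.

List the terms $t_1,\dots,t_L$ by the following procedure:

1. List $\mathrm{fact}(x_c^0)$ for each clause of the form $c$.
2. For $\ell=0,\dots,v-1$:

   (a) list $\mathrm{and}(x_a^\ell,x_b^\ell;g_{ab}^\ell)$ for all pairs $a<b$;

   (b) list $\mathrm{imp}(x_a^\ell;x_a^{\ell+1})$ for each atom $a$, then $\mathrm{imp}(x_a^\ell;x_c^{\ell+1})$ for each clause $a\to c$, then $\mathrm{imp}(g_{ab}^\ell;x_c^{\ell+1})$ for each clause $a\wedge b\to c$.
3. For $\ell=v-1,\dots,0$, and within each $\ell$ for $a=1,\dots,v$:

   (a) list $\mathrm{and}(x_b^\ell,x_a^v;g_{ab}^\ell)$ for all $b\ne a$;

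   (b) list $\mathrm{imp}(x_a^v;x_a^\ell)$.

Step 2 computes the consequences in the last layer. Step 3 carries them back to the units that hold the atoms.

Fix admissible evidence $e$, and let $C$ be the set of atoms derived by forward chaining. Let $z_0$ be the state in which only the units clamped to true are on. Obtain $z_j$ from $z_{j-1}$ by turning on the head of $t_j$ if all its inputs are on.

**Lemma 4** *In the coordinatewise order, $z_j$ is the least state that agrees with $e$ and makes $t_1,\dots,t_j$ vanish. In $z_L$, layer $0$ holds $C$.*

*Proof.* By induction, every state that agrees with $e$ and makes these terms vanish is at least $z_j$. Also by induction, a copy of $a$ is turned on only if $a\in C$, and $g_{ab}^\ell$ only if $a,b\in C$. Thus $z_j$ agrees with $e$. It remains to check that $t_1,\dots,t_j$ vanish at $z_j$.

In steps 1 and 2, no unit is turned on after it has been used as an input, and each $g_{ab}^\ell$ is set to the product of its two inputs. So all listed terms vanish. After step 2, layer $v$ holds $C$.

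When step 3 treats layer $\ell$, layer $\ell+1$ already holds $C$. The implications leaving layer $\ell$ therefore stay satisfied. So do those leaving layer $v$, which no longer changes.

Consider the three terms with head $g=g_{ab}^\ell$, where $a<b$. If $a$ or $b$ is outside $C$, then $g$ stays off and each of these terms has an input that stays off. If both are in $C$, four events occur in order.

1. The term with inputs $x_b^\ell,x_a^v$ is listed. Now $g=x_b^\ell$, so both listed terms vanish.
2. The unit $x_a^\ell$ is set to $1$. We still have $g=x_b^\ell$.
3. The term with inputs $x_a^\ell,x_b^v$ is listed. Now $g=x_a^\ell=x_a^v=1$, so all three terms vanish.
4. The unit $x_b^\ell$ is set to $1$, which preserves these equalities.

At the end of this pass, layer $\ell$ holds $C$. ∎

### 6.2. The schedule

*Proof of Theorem 3.* Let $N$ be the number of units, and let $|z|$ be the number that are on in state $z$. Choose $\Lambda\ge N+L+1$, and put
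$$\beta=\lceil6\ln\Lambda\rceil,\qquad\tau=\Lambda^2,\qquad W=2N+3,\qquad\kappa=2\beta/\tau .$$
There are $L+1$ phases of length $\tau$, so $T\le\Lambda^3$. In phase $0$ the energy grows linearly from $0$ to $\beta|z|$. In phase $j\ge1$ it is $\beta F$, where
$$F(z)=|z|+W\sum_{i<j}t_i(z)+w\,t_j(z)$$
and $w$ grows linearly from $0$ to $2$.

*The equilibrium in phase $j\ge1$.* By Lemma 4, each state $z$ that agrees with $e$ falls into one of three cases.

- It violates an earlier term. Then $F(z)\ge|z_{j-1}|+N+3$.
- It violates only $t_j$. Then $z\ge z_{j-1}$ and $F(z)\ge F(z_{j-1})+\operatorname{dist}(z,z_{j-1})$.
- It violates none of $t_1,\dots,t_j$. Then $z\ge z_j$ and $F(z)=F(z_j)+\operatorname{dist}(z,z_j)$.

Let $A_j=\{z_{j-1},z_j\}$. In every case $F(z)\ge F(z')+\operatorname{dist}(z,z')$ for some $z'\in A_j$. Summing Boltzmann weights gives
$$\pi_s^e(A_j)\ge(1+e^{-\beta})^{-N}.\tag{3}$$

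Moreover, every flip that leaves $A_j$ raises $F$ by at least $1$. This is immediate if the flip violates an earlier term, or if $z_j=z_{j-1}$. In the remaining cases, a flip out of $A_j$ from $z_{j-1}$ turns on a unit and leaves $t_j$ violated, since the new state is not above $z_j$. A flip out of $A_j$ from $z_j$ turns on a further unit. So the network leaves $A_j$ at rate at most $Ne^{-\beta}$.

*One unit in a slowly moving field.* Suppose a unit is resampled at rate one, and its equilibrium log-odds change at speed at most $\kappa<1$. For either of its values, let $\mu$ be the actual probability and $\mu^*$ the equilibrium probability. Then $\mu'=\mu^*-\mu$ and $|(\ln\mu^*)'|\le\kappa$. The ratio $R=\mu/\mu^*$ therefore satisfies $R'\le1-(1-\kappa)R$, and so
$$R\le\max\{R(0),\,1/(1-\kappa)\}.\tag{4}$$

*The run.* Let $G$ be the event that each phase $j\ge0$ ends at $z_j$, and that the state stays in $A_j$ during each phase $j\ge1$.

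In phase $0$ the units are independent and start in equilibrium. By (4), the law of the state is at most $(1-\kappa)^{-N}\pi_s^e$. For large $\Lambda$, the phase ends at $z_0$ except with probability at most $2Ne^{-\beta}$.

Consider a later phase with $z_j\ne z_{j-1}$, started at $z_{j-1}$. Until it leaves $A_j$, the network behaves as a single unit with log-odds $\beta(w-1)$. Here (4) applies with $R(0)\le1+e^{-\beta}$. In particular, that unit is off at the end of the phase with probability at most $2e^{-\beta}$.

Together with (3), these estimates give
$$\Pr(G\text{ fails})\le(2N+2L+NT)e^{-\beta},\qquad \nu_s\le(1-\kappa)^{-N}(1+e^{-\beta})^{N+1}\pi_s^e .$$
As $\Lambda$ grows, the first bound tends to $0$ and the factor in the second tends to $1$, uniformly in the theory and the evidence.

Put $\eta=\min\{0.01,\Delta^2/2\}$. Once $\Lambda$ exceeds a constant depending only on $\Delta$, we have $\Pr(G)\ge1-\eta$ and $\nu_s\le(1+\eta)\pi_s^e$. The sum in Definition 3.2 is then at most
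$$(1+\eta)\Pr(G)-2\Pr(G)+1\le2\eta\le\Delta^2 .$$
On $G$ the run ends at $z_L$, which holds the least model. ∎

## 7. The fragments that can be annealed

A relation is *Horn*, *dual Horn*, *bijunctive* or *affine* if it is a conjunction of Horn clauses, dual Horn clauses, clauses of at most two literals, or parity constraints, respectively. It is *antitone* if it is preserved by changing ones to zeros, and *monotone* in the dual case. Call it *simple* if it is a conjunction of literals and of equivalences between two literals.

**Theorem 4** *Fix a fragment $(S,D)$ and $0<\Delta\le1/20$. Suppose one of the following holds:*

1. *all relations of $S$ are Horn and all relations of $D$ are antitone;*
2. *all relations of $S$ are dual Horn and all relations of $D$ are monotone;*
3. *all relations of $S$ are bijunctive and $D$ is empty;*
4. *all relations of $S$ are simple and each relation of $D$ depends on only one argument.*

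*Then every PLOFF of the fragment is solved with lag $\Delta$ by a quadratic annealer of polynomial size, weights and running time.*

*Otherwise, for infinitely many $n$, the fragment contains a PLOFF with $O(n^2)$ assumptions and $O(n)$-bit finite penalties such that every annealer solving it with lag $\Delta$ has $T\ge2^{\Omega(n)}$.*

We use two published facts. In both, a definition may use conjunction, existential quantification, repeated variables and the constants $0$ and $1$.

- If $S$ is contained in none of the Horn, dual Horn, bijunctive and affine classes, then it defines every Boolean relation [Schaefer 78].
- A relation that is not affine defines at least one of $x\vee y$, $\ x\to y$ and $\neg x\vee\neg y$ [Creignou, Hermann 96].

*Proof of the upper bound.* We may assume that the strict assumptions are satisfiable. In case 1 their least model under the evidence is preferred, so Theorem 3 applies. Case 2 is dual.

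In case 3, find a model and rename literals so that it is all false. Every clause then has a negative literal, and is therefore Horn.

In case 4, the strict assumptions split the atoms into components, each with one or two allowed assignments. The rank is a sum over components. Rename literals so that a cheapest assignment of each component is all false. The strict assumptions become Horn, and their least model under any admissible evidence is preferred.

Renaming literals keeps the energies quadratic, so Theorem 3 applies in these two cases as well. ∎

*Proof of the lower bound.* Say that the fragment *expresses* a function if that function is, up to a positive factor and an additive constant, the rank of one of its PLOFFs minimized over auxiliary atoms. Constants may be used: we supply them by two extra atoms that are always clamped. A relation is treated as a function with values $0$ and $\infty$.

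Expressible functions are closed under positive rational combinations and under minimizing over an argument. An annealer for the expressing PLOFF is also an annealer for the expressed function, with the same lag, once we regard the auxiliary atoms as hidden.

It therefore suffices to express one of two things.

- *The relation $x\oplus y\oplus h=0$.* Then $O(n^2)$ copies express the system of Theorem 2.
- *The function $x+y-2xy$.* Then $n$ scaled copies express the vote of Theorem 1.

We first note that if $S$ is affine but has a relation $R$ that is not simple, then parity is expressible. The equations valid on $R$ are spanned by those of minimal support, so one of these has at least three variables. The projection of $R$ onto its support is exactly that equation. Fixing all but three of its variables gives $x\oplus y\oplus h=c$. If $c=1$, fixing $h=0$ gives negation, and hence also the equation with $c=0$.

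Now assume that cases 1–4 all fail. If $D$ is empty, then $S$ is not Horn, dual Horn or bijunctive. Parity is expressible by the last paragraph if $S$ is affine, and by Schaefer's theorem otherwise. So assume that $D$ is nonempty.

*Step 1: all linear functions are expressible.* Fixing all but one argument of a suitable relation of $D$ gives the function $x$ if that relation is not monotone, and $1-x$ if it is not antitone.

If we do not obtain both in this way, then by symmetry all relations of $D$ are antitone and we have $x$. Since case 1 fails, some $R\in S$ is not Horn. Horn relations are exactly those closed under coordinatewise conjunction, so there are $a,a'\in R$ with $a\wedge a'\notin R$. Substitute constants where $a$ and $a'$ agree, $x$ where $a>a'$, and $h$ where $a<a'$. The resulting relation allows $(1,0)$ and $(0,1)$ but not $(0,0)$. Minimizing $h$ subject to it gives $1-x$.

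*Step 2: parity or $-xy$ is expressible.* If $S$ is not affine, we have one of the three clauses in the second cited fact. Use the corresponding identity:
$$\begin{aligned}
\min\{h:\ h\vee x,\ h\vee y\}&=1-xy,\\
\min\{-h:\ h\to x,\ h\to y\}&=-xy,\\
\min\{-h:\ \neg h\vee\neg x,\ \neg h\vee\neg y\}&=-(1-x)(1-y).
\end{aligned}$$
Each right-hand side is $-xy$ plus a linear function.

If $S$ is affine but not all its relations are simple, we already have parity.

If all relations of $S$ are simple, then some relation of $D$ depends on at least two arguments, since case 4 fails. A $\{0,1\}$-valued polynomial of degree one depends on only one variable, so the violation function of this relation has a nonzero second difference. Fixing the other arguments and removing the linear part gives $xy$ or $-xy$. In the first case we obtain $-xy$ from
$$\min_h\,[\,2(2xh-x-h+1)+hy\,]=y-xy .$$

Finally, $-xy$ and the linear functions together express $x+y-2xy$. ∎

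EXAMPLE **7.1** Take strict inheritance rules $x\to y$ and weighted defaults that say atoms are false. This is case 1, and it can be annealed in polynomial time. Now allow weighted defaults of both signs. A preferred model can still be computed by one minimum cut, but the fragment lies on the hard side of Theorem 4.

## 8. Related work

The logic, its translation into networks, and inference by clamping and annealing are from [Pinkas 91]. Later, [Pinkas, Dechter 95] changed the activation rule so as to optimize tree-shaped networks in linear time. The vote is such a network, and Theorem 1 shows that no change of energy or schedule gives equilibrium annealing the same power. [Reinhart, De les Coves 26] study which functions Boltzmann machines can represent with polynomial resources. Our lower bounds concern time and allow unlimited size.

The lower bounds we know of are mostly of two kinds. Some assume a separation of complexity classes ([Bruck, Goodman 90], [Long, Servedio 10]). Others concern a given energy function, as for steepest descent [Haken, Luby 88], annealing on matchings [Sasaki, Hajek 88], and the glassy behavior of parity constraints [Franz et al. 01]. Here the task is fixed, and the energy and its path are arbitrary. [Moore, Richey, Martin 25] design energies without spurious minima for a fixed division of units into inputs and outputs. Our proofs rely on the same unit serving sometimes as evidence and sometimes as a conclusion.

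Several ingredients have precedents. Inequality (2) is the regularity property of random choice [Block, Marschak 60], a probabilistic relative of cautious monotony [Kraus, Lehmann, Magidor 90]. Excluding an intermediate distance is the pattern of overlap-gap arguments [Gamarnik 21]. The chain of doublings in Lemma 2 recalls lower bounds on perceptron weights [Beigel 94]. Computing by slowly switching one gate at a time is familiar from the thermodynamics of computation [Bennett 82]; Section 6 must in addition write the result onto its own input units without leaving global equilibrium.

The classification follows the method of [Schaefer 78] and its extension to soft constraints [Cohen et al. 06]. Their polynomial-time classes include the affine and the submodular languages, neither of which can be annealed in polynomial time in general.

## 9. Conclusions

We have classified the finite fragments of penalty logic, with binary-coded penalties, by the time that equilibrium annealing needs. In each polynomial case, forward chaining finds a preferred model after literals are renamed. Every other fragment expresses parity or a weighted vote, and then no number of hidden units and no schedule avoids the bound $2^{\Omega(n)}$. The summing of penalties, which lets this logic accumulate arguments, is itself an obstacle to annealing it.

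The results have three limits.

- The lower bounds do not cover runs that exceed the stated lag, schedules computed from the evidence, or engines that couple several clamped copies of each atom. They apply to either sub-network of Pinkas's two-copy engine when it is annealed on its own.
- The upper bound varies individual weights, not only the temperature.
- Theorem 1 is exponential only when the penalties are exponentially large. We leave open whether minimum-cut fragments with polynomially bounded penalties can be annealed in polynomial time.
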